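\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3.2mm}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\TT}{{\mathscr T}}
\newcommand{\ZZ}{{\mathscr Z}}
\newcommand{\FF}{{\mathscr F}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Optimal replication under silent failures]{Optimal replication by multiplicative transitions\\ under silent failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a network of infinite-server queues with multiplicative transitions, the population vector is occasionally multiplied by a nonnegative integer matrix. This can duplicate clients, so that the network can be read as a backup policy for files. We ask how long a file can be kept alive in this way if its copies reside at $K\geqslant 2$ locations that are wiped independently at unit rate, the wipes go unobserved, and copies are never merged. Copying and routing are free; the only constraint is a budget $\sigma$ on the mean number of stored copies per unit of arrival rate. We prove that the largest mean lifetime over all networks is of the order $K\log(1+\sqrt\sigma/K)$, and we find its first-order asymptotics as $\sigma\to\infty$. These are $(\log 4)^{3/2}\sqrt\sigma$ if $K\gg\sqrt\sigma$, an explicit multiple of $\log(\sigma/K^2)$ if $K\ll\sqrt\sigma$, and are given by a variational formula in between. In each regime it is asymptotically optimal to start with many copies and to double them about once per half-life.

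\vb

\noindent{\sc Keywords.} Infinite-server networks $\circ$ multiplicative transitions $\circ$ replication $\circ$ silent failures $\circ$ percolation on trees
\end{abstract}

\maketitle

\section{Introduction}

Models of reliable storage usually combine two mechanisms. Each file is kept in several copies, and the system notices when a copy disappears and replaces it. Together these are very effective: two copies give an arbitrarily long lifetime if replacement is fast enough.

The second mechanism is not always present. Data can be corrupted without any warning, and a scheduled backup copies whatever it finds. If this is all that the system does, then fresh copies are made in proportion to the number that happen to be left. A file that has had bad luck gets no help, while a lucky file takes up ever more space.

\vb

{\it Scope, object of study.} Fiems, Mandjes and Patch \cite{FMP} introduced networks of infinite-server queues whose population vector ${\bs m}$ is at random times replaced by $A{\bs m}$, for a nonnegative integer matrix $A$. A column of $A$ whose sum exceeds one duplicates every client of a queue. Such columns are the reason why these networks can blow up, but none of the applications in \cite{FMP} uses them. In the storage application, in particular, the queue in which a file resides records which of its copies are still there.

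We ask what duplication by multiplicative transitions achieves on its own. That is, we let the storage locations fail without the rest of the network being told, and we maximize the lifetime of a file for a given mean network population. The maximum is taken over {\it all} networks of \cite{FMP}, with any number of queues, any background process, any routing and any matrices. Optimal replication is named in general terms in \cite[Section 5]{FMP} as a topic for further study; we have not found the present question in the literature.

\vb

{\it Contributions.} Suppose that there are $K\geqslant2$ locations, each failing silently at unit rate, and that only storage is charged for. (i)~We show that a storage budget $\sigma\geqslant 1$ buys a mean lifetime of the order $K\log(1+\sqrt\sigma/K)$, and we identify the first-order asymptotics as $\sigma\to\infty$, however $K$ varies with $\sigma$. The constants are explicit if $K$ is much larger or much smaller than $\sqrt\sigma$; otherwise we obtain a variational formula. (ii)~We construct asymptotically optimal networks. They need one background state and, apart from the failures, one matrix. (iii)~In the two extreme regimes we also find how much storage is needed to keep a given fraction of the files until a large age $t$. It is quadratic in $t$ if $t\ll K$, and grows exponentially if $t\gg K$.

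\vb

{\it Literature.} Replication policies that react to losses have been studied in detail; see e.g.\ \cite{ARS,Chun,FR,SFR}. Luby \cite{Luby} gives bounds that hold for all repair policies. In these papers the repair mechanism is informed of failures and the scarce resource is bandwidth, whereas in our setting bandwidth is unlimited and there is no information.

Mathematically, the closest results concern independent percolation on a given tree. Lyons \cite{Lyons} bounded the survival probability in terms of an effective resistance, and Marchal \cite{Marchal} sharpened this bound; for branching processes in a varying environment, see \cite{Agresti,Kersting}. Our Lemma \ref{Lres} adapts Marchal's bound to failures that are shared by many copies. It already shows that the lifetime is $O(\sqrt\sigma)$, in line with the known bounds on the height of random trees of given size \cite{AD}. It gives neither the optimal constant nor the dependence on $K$. For these we prove a sharp inequality between the resistance and the size of a tree (Lemma \ref{Lint}), and show that asymptotically no placement of copies improves on independent placement (Lemma \ref{Lmany}). These two lemmas are the main new ingredients. A similar tradeoff between variance and work occurs in the design of splitting algorithms \cite{GHSZ}.

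The fractional moment argument of Lemma \ref{Lfew} is a standard device from multiplicative cascades \cite{KP}. The survival probability in our variational formula is that of a Feller diffusion in a Brownian environment; cf.\ \cite{BH}.

\vb

{\it Organization.} Section \ref{Sana} contains the model, the main results, and the bounds that every network obeys. In Section \ref{Sdou} we construct networks that attain these bounds, and complete the proofs. Section \ref{Sex} compares the optimum with two systems from \cite{FMP}, and Section \ref{Sdis} concludes.

\section{Analysis}\label{Sana}
We first describe the model and state the optimal tradeoff. The remainder of the section is devoted to the upper bounds.

\subsection{Model}
We recall the networks of \cite{FMP}. There are $N$ infinite-server queues and an irreducible background Markov chain on $\{1,\ldots,I\}$, with stationary distribution ${\bs\pi}$. In background state $i$ the following can happen.
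\begin{itemize}
\item[$\circ$] A client arrives at queue $n$, at rate $\lambda_n^{(i)}$. We assume that $\bar\lambda:=\sum_{i,n}\pi_i\lambda_n^{(i)}>0$.
\item[$\circ$] Each client at queue $n$ moves to queue $n'$ at rate $\mu_{nn'}^{(i)}$, and leaves at rate $\mu_{n0}^{(i)}$.
\item[$\circ$] At rate $\alpha_{ij}^{(l)}$ the background state becomes $j$ (possibly $j=i$) and the population vector ${\bs m}$ becomes $A_{ij}^{(l)}{\bs m}$. There are finitely many matrices $A_{ij}^{(l)}$, with entries in ${\mathbb N}_0$.
\end{itemize}
We call these transitions the {\it policy}. In a {\it storage network with $K$ locations} each queue is assigned to one of the locations $1,\ldots,K$, and the following transitions are added to the policy.
\begin{itemize}
\item[$\circ$] Each location {\it fails} at rate $1$. All its queues are then emptied, while the other queues and the background state remain as they are.
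\end{itemize}
A failure is itself a multiplicative transition, with a diagonal matrix. It is silent in that it leaves no trace elsewhere. We also allow $K=\infty$, by which we mean that each client is instead lost independently at rate $1$. Throughout, $K\in\{2,3,\ldots,\infty\}$.

Every external arrival is a new {\it file}, and the clients are its {\it copies}. When a matrix $A$ is applied, each copy at queue $n$ is replaced by $[A]_{n'n}$ copies of the same file at queue $n'$, for all $n'$. Consider a typical file, which enters at queue $n$ in background state $i$ with probability $\pi_i\lambda_n^{(i)}/\bar\lambda$. Let $Z(t)$ be its number of copies at age $t$, and put
\[
H:=\inf\{t:Z(t)=0\},\qquad T:=\E H,\qquad S:=\E\int_0^\infty Z(t)\dd t.
\]
By Little's law, $\bar\lambda T$ is the stationary mean number of distinct files, and $\bar\lambda S$ that of copies. The latter is computed in \cite[Section 2.3]{FMP}. The stability condition $\omega<0$ of that paper says that without arrivals the mean population tends to zero from every initial state; it implies that $S<\infty$. Our object of study is, for $\sigma\geqslant1$,
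\[
T^\star(\sigma,K):=\sup\big\{T:\ \text{storage networks with $K$ locations and }S\leqslant\sigma\big\}.
\]

\subsection{The optimal tradeoff}
For finite $K$ define
\[
\delta_K:=-K\log\Big(1-\frac1K\Big)-1=\sum_{j\geqslant2}\frac{K^{1-j}}{j}\in\Big[\frac1{2K},\frac1K\Big].
\]
Let $B(\cdot)$ be a standard Brownian motion. For $\kappa\geqslant0$ and a measurable function $\phi\geqslant0$, put
\[
\Lambda_\phi(x):=\frac1{(\log4)^2}\int_0^x\frac{\e^{B(\kappa y)+\kappa y/2}}{\phi(y)}\dd y,\qquad
F_\phi(x):=\E\big(1-\e^{-1/\Lambda_\phi(x)}\big),
\]
with $1/0=\infty$ and $1/\infty=0$, and
\[
C(\kappa):=\sup\Big\{\int_0^\infty F_\phi(x)\dd x:\ \int_0^\infty\phi(x)\dd x\leqslant1\Big\}.
\]
In the limits below, $K$ may be fixed or may vary with $\sigma$ or $t$.

\begin{theorem}\label{Tmain}
{\rm (i)} If $\sigma\to\infty$ and $\sqrt\sigma/K\to\kappa\in[0,\infty)$, then
\[T^\star(\sigma,K)\sim C(\kappa)\sqrt\sigma.\]
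Here $0<C(\kappa)<\infty$, and $C(0)=(\log4)^{3/2}$.

{\rm (ii)} If $\sqrt\sigma/K\to\infty$, then
\[T^\star(\sigma,K)\sim\frac{\log(\sigma/K^2)}{\delta_K}.\]

{\rm (iii)} For all $\sigma\geqslant1$ and $K\geqslant 2$, the ratio of $T^\star(\sigma,K)$ and $K\log(1+\sqrt\sigma/K)$ {\rm(}read as $\sqrt\sigma$ if $K=\infty${\rm)} lies between two positive absolute constants. Every storage network satisfies $T^2\leqslant(4\log2)\,S$.

The asymptotics in {\rm (i)} and {\rm (ii)} are attained by networks with $I=1$ and $\omega<0$ whose policy uses a single matrix.
\end{theorem}

One may also prescribe the fraction of lost files, as is done in the design problems of \cite{FMP}. Fix $\varepsilon\in(0,1)$, and let $S^\star(t,K)$ be the infimum of $S$ over the storage networks with $K$ locations for which $\P(H\leqslant t)\leqslant\varepsilon$.

\begin{theorem}\label{Tret}
{\rm (i)} If $t\to\infty$ and $t/K\to0$, then $S^\star(t,K)\sim t^2\log(1/\varepsilon)/(\log4)^2$.

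{\rm (ii)} If $t/K\to\infty$, then $\log\big(S^\star(t,K)/K^2\big)\sim\delta_Kt$.
\end{theorem}

\begin{remark}
The ratio $\varrho:=S/T$ is the average number of copies per stored file. The last inequality in Thm.\ \ref{Tmain}(iii) reads $T\leqslant(4\log2)\varrho$. However often one copies, a file with $\varrho$ copies on average thus lives at most $2.78\varrho$ times as long as a single copy does. \hfill$\Diamond$
\end{remark}

\subsection{Genealogy and resistance}\label{Sgen}
Run the policy with the failures switched off. The copies of our file then trace out a family tree $\TT$, which we call the {\it plan}. A point $x\in\TT$ is a copy at a certain age $|x|$, its height, and $\TT_s$ is the set of points of height $s$. Each move, duplication or departure is a vertex, so that every edge has a location. There are finitely many edges below any height.

Now add the failures, which are independent of $\TT$. A point is {\it alive} if its ancestral line was never at a location at a moment when that location failed. Let $\ZZ_s$ be the set of alive points in $\TT_s$. These evolve as the copies in the storage network do, so that we may take $Z(s)=|\ZZ_s|$. Let $\FF_s$ be generated by the failures up to age $s$.

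In Lemmas \ref{Lres}--\ref{Lmany} we condition on the plan. We fix $t>0$, which almost surely is not the height of a vertex. Each ancestral line meets failures at rate $1$, so that
\[m(s):=\E Z(s)=\e^{-s}|\TT_s|,\qquad S=\int_0^\infty m(s)\dd s.\]
By Jensen's inequality, upper bounds that are concave in $S$ remain valid unconditionally.

Let $g$ be a piecewise continuous function on $[0,t]$, bounded away from $0$ and $\infty$. Give a piece of edge of length ${\rm d}r$ at height $r$ the electrical resistance $\e^r\dd r/g(r)$. For $|x|<t$, let $R_x^g$ be the effective resistance between $x$ and its descendants of height $t$, within the subtree of $x$; it is $\infty$ if there are none. For the root we write $R^g$. Put
\[v_x^g:=\frac{2\e^{|x|}}{R_x^g},\qquad W_s^g:=\sum_{x\in\ZZ_s}v_x^g.\]
We omit $g$ from the notation if $g\equiv1$.

\begin{lemma}\label{Lres}
If $g\geqslant1$, then $\exp(-W_s^g)$ is a submartingale on $[0,t)$. In particular,
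\[\P(H>t\,|\,\FF_s)\leqslant1-\e^{-W_s}.\]
\end{lemma}

\begin{proof}
By the parallel law, $v^g$ is additive at vertices. By the series law, along an edge,
\begin{equation}\label{ric}
(v^g)'=v^g+\frac{(v^g)^2}{2g}.
\end{equation}
Let $W_{s,k}^g$ be the contribution of location $k$ to $W_s^g$; if $K=\infty$, each copy counts as a location. The drift of $\exp(-W_s^g)$ is
\[
\exp(-W_s^g)\Big(\sum_k\big(\exp(W_{s,k}^g)-1\big)-\sum_{x\in\ZZ_s}\Big(v_x^g+\frac{(v_x^g)^2}{2g(s)}\Big)\Big).
\]
This is nonnegative, since $\e^w-1\geqslant w+w^2/2$ and the square of a sum of nonnegative terms is at least the sum of their squares. As $s\uparrow t$ the weights $v_x^g$ tend to $\infty$, so that $\exp(-W_s^g)\to1\{H\leqslant t\}$ almost surely. The second claim follows by bounded convergence.
\end{proof}

A {\it unit flow} is a function $p_x\geqslant0$ that is constant on edges, additive at vertices, and has sum $1$ at each height below $t$. A finite effective resistance equals the energy of the unit current flow:
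\begin{equation}\label{energy}
R^g=\int_0^t\frac{\e^r}{g(r)}\sum_{x\in\TT_r}p_x^2\dd r.
\end{equation}
The same applies to the subtrees of the points of $\TT_s$, connected in parallel. Since $\e^r\sum_{x\in\TT_r}p_x^2\geqslant1/m(r)$, we find, by the Cauchy--Schwarz inequality,
\begin{equation}\label{EW}
\E W_s=\sum_{x\in\TT_s}\frac2{R_x}\leqslant\Big(\int_s^t\frac{{\rm d}r}{2m(r)}\Big)^{-1}\leqslant\frac{2S}{(t-s)^2}.
\end{equation}
In particular, $\P(H>t)\leqslant2S/t^2$.

\subsection{The effect of integer entries}
The last step in (\ref{EW}) is tight only if $m$ is constant and the current is spread evenly. As copies can only be multiplied by integers, this cannot be arranged. If all copies are doubled every $\log2$ time units, for instance, then the time averages of $m$ and $1/m$ have product $2/(\log4)^2\approx1.04$. We now show that no tree does better in the long run, however irregular it is.

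\begin{lemma}\label{Lint}
For any unit flow $p$ and any interval $D\subseteq[0,t]$ of length $\ell>2$,
\[
\int_D\e^r\sum_{x\in\TT_r}p_x^2\dd r\cdot\int_Dm(r)\dd r\geqslant\frac{2(\ell-2)^2}{(\log4)^2}.
\]
\end{lemma}

\begin{proof}
Let $\beta:=\sqrt2/\log4\in(1,\frac54)$, and define, for $y>0$,
\[
h_0(y):=\beta y\log y+\tfrac12(1-y^2),\qquad h_1(y):=\max\{h_0(y),-y\},\qquad h(y):=\min\{h_1(y),y\}.
\]
Clearly $|h(y)|\leqslant y$. We need two further properties of $h$.

First, $h$ is subadditive. We use the inequality
\[
{\rm Ent}(\xi):=-\xi\log\xi-(1-\xi)\log(1-\xi)\leqslant(\log4)\sqrt{\xi(1-\xi)},\qquad\xi\in[0,1];
\]
see \cite{Lin}. With $\xi=y_1/(y_1+y_2)$ it gives
\[
h_0(y_1)+h_0(y_2)-h_0(y_1+y_2)=\tfrac12+y_1y_2-\beta(y_1+y_2){\rm Ent}(\xi)\geqslant\tfrac12+y_1y_2-\sqrt{2y_1y_2}\geqslant0.
\]
Hence $h_0$ is subadditive, and so is the maximum $h_1$. This settles the case in which $h=h_1$ at both $y_1$ and $y_2$. Otherwise $h(y_1)=y_1$, say. Since $h_0'(y)=\beta\log y+\beta-y\leqslant\beta\log\beta<1$, we have $h'\leqslant1$ almost everywhere, so that $h(y_1+y_2)\leqslant y_1+h(y_2)$, as required.

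Second, for almost all $y$,
\begin{equation}\label{hprop}
yh'(y)-h(y)\geqslant\beta y-\tfrac12(1+y^2).
\end{equation}
Where $h=h_0$ this is an equality. That covers $[\frac12,2]$, because there $h_0(y)/y$ is the difference of $\beta\log y$ and $\frac12(y-1/y)$, which have the same sign and modulus less than $1$. Where $h\neq h_0$ the left-hand side is zero, while the right-hand side is negative, as $y\notin[\frac12,2]$ and $\beta<\frac54$.

Now put $h(0):=0$, fix $a>0$, and consider
\[\Phi(r):=\e^{-r}\sum_{x\in\TT_r}h(a\e^rp_x).\]
Then $|\Phi|\leqslant a$, and by subadditivity $\Phi$ can only jump upwards. Between jumps, by (\ref{hprop}),
\[\Phi'(r)\geqslant\beta a-\tfrac12m(r)-\tfrac12a^2\e^r\sum_{x\in\TT_r}p_x^2.\]
Integrating over $D$ and dividing by $a$, we obtain
\[
\frac1{2a}\int_Dm(r)\dd r+\frac a2\int_D\e^r\sum_{x\in\TT_r}p_x^2\dd r\geqslant\beta\ell-2\geqslant\beta(\ell-2).
\]
It remains to minimize over $a$.
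\end{proof}

Combining Lemmas \ref{Lres} and \ref{Lint} with (\ref{energy}), we see that for $t>2$,
\begin{equation}\label{retention}
\P(H>t)\leqslant1-\exp\Big(-\frac{(\log4)^2S}{(t-2)^2}\Big).
\end{equation}

\subsection{Few locations}
For finite $K$ a failure destroys on average a fraction $1/K$ of the copies, however many there are. The resulting fluctuations cannot be averaged out by adding storage.

\begin{lemma}\label{Lfew}
For $K<t$ and $q\in(0,\frac14)$,
\[\P(H>t)\leqslant\Big(\frac{2S}{K^2}\Big)^q\exp\big(-q(1-4q)\,\delta_K\,(t-K)\big).\]
\end{lemma}

\begin{proof}
Let $s:=t-K$. By Lemma \ref{Lres}, $\P(H>t)\leqslant\E W_s^q$. For $r\leqslant s$, the martingale $V_r:=\E(W_s\,|\,\FF_r)$ equals $\e^{r-s}$ times the sum of $v_x$ over the points $x\in\TT_s$ that descend from $\ZZ_r$. It grows at rate $V_r$ between failures. If $V_r>0$, a failure of location $k$ multiplies it by $1-\xi_k$, where $\xi_k\geqslant0$ and $\sum_k\xi_k=1$. By concavity, the drift of $V_r^q$ is
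\[
V_r^q\Big(q+\sum_{k=1}^K\big((1-\xi_k)^q-1\big)\Big)\leqslant-\delta V_r^q,\qquad\text{where }\ \delta:=K\big(1-(1-1/K)^q\big)-q.
\]
Therefore $\E W_s^q\leqslant\e^{-\delta s}(\E W_s)^q$, and $\E W_s\leqslant2S/K^2$ by (\ref{EW}). Finally, by the binomial series,
\[
\delta=q\sum_{j\geqslant2}\frac{K^{1-j}}j\prod_{i=1}^{j-1}\Big(1-\frac qi\Big)\geqslant q\sum_{j\geqslant2}\frac{K^{1-j}}j(1-jq)=q\Big(\delta_K-\frac q{K-1}\Big),
\]
and $1/(K-1)\leqslant4\delta_K$.
\end{proof}

\subsection{Many locations}
When $t$ is of the order $K$, the fluctuations just described are comparable to those caused by the loss of individual copies. We have to show that the two effects add up for every placement of the copies. Let $\Pi$ be a Poisson process of rate $K$, and put
\begin{equation}\label{defG}
G(r):=\e^r(1-1/K)^{\Pi(r)},
\end{equation}
with $G\equiv1$ if $K=\infty$. For finite $K$,
\begin{equation}\label{varG}
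\log G(r)+\delta_Kr\ \text{ is a centered martingale with variance }\ Kr\log^2(1-1/K)\leqslant8\delta_Kr.
\end{equation}
In this subsection $\Pi$ is an auxiliary process, independent of the plan and of the failures.

\begin{lemma}\label{Lmany}
Fix $b>0$ and $c\in(0,1)$. As $K\to\infty$, uniformly in the plan and in $t\leqslant bK$,
\[\P(H>t)\leqslant\E\Big(1-\exp\Big(-\frac2{cR^G}\Big)\Big)+o(1).\]
\end{lemma}

\begin{proof}
The case $K=\infty$ is contained in Lemma \ref{Lres}, so let $K$ be finite.

{\it Step 1: a drift inequality.} Put $u_x:=v_x^G/(c\,G(|x|))$ and $U_s:=\sum_{x\in\ZZ_s}u_x$, and let $U_{s,k}$ be the contribution of location $k$. Then $U_0=2/(cR^G)$, and $\exp(-U_s)\to1\{H\leqslant t\}$ as $s\uparrow t$. The process $\exp(-U_s)$ changes in three ways.
\begin{itemize}
\item[$\circ$] Between events $u_x'=cu_x^2/2$, by (\ref{ric}).
\item[$\circ$] A failure of location $k$ removes the term $U_{s-,k}$ from $U_{s-}$.
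\item[$\circ$] At an epoch of $\Pi$ we have $U_{s-}=(1-1/K)U_s$, so that $\exp(-U_s)$ has the increment $-\e^{-U_s}(\e^{U_s/K}-1)$.
\end{itemize}
Observe that $U_s$ depends on $\Pi$ only through its epochs in $(s,t]$. By the Mecke formula, the increments of the third kind can therefore be compensated at rate $K$ when we take expectations. Dropping the index $s$, we obtain
\[
\P(H\leqslant t)-\E\,\e^{-U_0}=\int_0^t\E\Big(\e^{-U}\Big(\sum_{k=1}^K\big(\e^{U_k}-\e^{U/K}\big)-\frac c2\sum_{x\in\ZZ}u_x^2\Big)\Big)\dd s.
\]
By Taylor's formula around $U/K$, the sum over $k$ is at least $\frac12\sum_k(U_k-U/K)^2$. Hence
\begin{equation}\label{drift}
\P(H\leqslant t)-\E\,\e^{-U_0}\geqslant\frac1{2K}\int_0^t\E\big(\e^{-U}(K\Gamma-U^2)\big)\dd s,\qquad\Gamma:=\sum_{k=1}^KU_k^2-c\sum_{x\in\ZZ}u_x^2\geqslant0.
\end{equation}
The integrand is at least $-1$. Define $\ell$ by $c=1-\e^{-\ell}$. The ages $s<\ell$ then contribute at least $-\ell/(2K)$, and we may restrict ourselves to $\ell\leqslant s<t$.

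{\it Step 2: the copies cannot be kept evenly spread.} Let a bar denote conditional expectation given $\Pi$ and $\FF_{s-\ell}$. Conditionally, a point of $\TT_s$ that descends from $\ZZ_{s-\ell}$ is alive with probability $\e^{-\ell}$, and two such points are both alive with probability at least $\e^{-2\ell}$. The indicators of being alive thus have nonnegative covariances, and each has a variance of $c$ times its mean. It follows that
\[\bar\Gamma\geqslant\sum_{k=1}^K\bar U_k^2\geqslant\bar U^2/K.\]
Also $U_k\leqslant\e^\ell\bar U_k$, so that $\Gamma\leqslant\e^{2\ell}\bar\Gamma$. Let $\chi:=\Gamma/\bar\Gamma$, with $\chi:=1$ if $\bar\Gamma=0$. Then $0\leqslant\chi\leqslant\e^{2\ell}$, $\bar\chi=1$ and $K\Gamma\geqslant\chi\bar U^2$. Consequently,
\[
\E\big(\e^{-U}(K\Gamma-U^2)\big)\geqslant\E\big(\chi\bar U^2(\e^{-U}-\e^{-\bar U})\big)+\E\big(\bar U^2\e^{-\bar U}-U^2\e^{-U}\big)\geqslant-\E\,\Delta(U,\bar U),
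\]
where
\[\Delta(y,z):=\e^{2\ell}z^2(\e^{-z}-\e^{-y})^++\big|z^2\e^{-z}-y^2\e^{-y}\big|.\]
The function $\Delta$ extends continuously to $[0,\infty]^2$ and vanishes on the diagonal. It remains to show that $K^{-1}\int_\ell^t\E\,\Delta(U,\bar U)\dd s\to0$ uniformly.

{\it Step 3: concentration at most ages.} Fix $\eta>0$. By (\ref{varG}) and Kolmogorov's inequality there is an $a>1$, not depending on $K$, such that the event $\Omega$ that $1/a\leqslant G\leqslant a$ on $[0,bK]$ has probability at least $1-\eta$. We claim that there is a constant $M$ such that
\begin{equation}\label{compact}
\E\,\Delta(V,\E V)\leqslant\eta+M\,{\rm Var}(\e^{-\theta V})
\end{equation}
for all $\theta\in[c,ca^2]$ and all random variables $V$ with $0\leqslant V\leqslant\e^\ell\,\E V<\infty$.

If not, there is a sequence of pairs $(\theta,V)$ along which the variance tends to $0$ while the left-hand side exceeds $\eta$. Along a subsequence, $V$ converges in probability to a constant $w\in[0,\infty]$. If $w=\infty$, then $\E V\to\infty$. If $w<\infty$, then $\E V$ stays bounded, since $V/\E V$ is bounded with mean $1$ and so cannot tend to $0$ in probability; thus $V$ stays bounded and $\E V\to w$. In both cases $\E\,\Delta(V,\E V)\to0$, a contradiction.

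Condition on a path of $\Pi$ in $\Omega$. By Lemma \ref{Lres} with $g=aG$, the process $Y_s:=\exp(-acG(s)U_s)$ is a submartingale with values in $[0,1]$. Therefore
\[
{\rm Var}(Y_s\,|\,\FF_{s-\ell})\leqslant\E\big((Y_s-Y_{s-\ell})^2\,|\,\FF_{s-\ell}\big)\leqslant\E\big(Y_s^2-Y_{s-\ell}^2\,|\,\FF_{s-\ell}\big),
\]
and the mean of the right-hand side has integral at most $\ell$ over $s\in[\ell,t)$. We apply (\ref{compact}) to the conditional law of $U_s$, with $\theta=acG(s)$, and conclude that
\[
\frac1K\int_\ell^t\E\,\Delta(U,\bar U)\dd s\leqslant b\eta\,(1+\max\Delta)+\frac{M\ell}K.
\]
Now let $K\to\infty$ and then $\eta\downarrow0$.
\end{proof}

We now remove the conditioning on the plan. If $L\to\infty$ and $L/K\to\kappa<\infty$ along a sequence, then by the functional central limit theorem for $\Pi$ and Skorokhod's representation we may assume that, almost surely,
\begin{equation}\label{fclt}
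1/G(Ly)\to\e^{B(\kappa y)+\kappa y/2},\qquad\text{locally uniformly in }y\geqslant0.
\end{equation}

\begin{proposition}\label{Pupper}
If $\sigma\to\infty$ and $\sqrt\sigma/K\to\kappa<\infty$, then $\limsup T^\star(\sigma,K)/\sqrt\sigma\leqslant C(\kappa)$.
\end{proposition}

\begin{proof}
Let $L:=\sqrt\sigma$ and $\ell:=\sqrt L$, fix $b>0$ and $c\in(0,1)$, and consider a network with $S\leqslant\sigma$. Put $D_j:=[j\ell,(j+1)\ell)$ and $S_j:=\int_{D_j}m(r)\dd r$, which is a function of the plan. Define $\phi(y):=\E S_j/(\ell L)$ for $Ly\in D_j$, so that $\int\phi\leqslant1$.

Take $t=Lx$ with $\ell/L<x\leqslant b$. By (\ref{energy}) and Lemma \ref{Lint},
\[
\frac{cR^G}2\geqslant\Sigma:=\sum_{j<\lfloor t/\ell\rfloor}\frac{c\,(\ell-2)^2}{(\log4)^2\,S_j\,\sup_{D_j}G}.
\]
As $K\to\infty$ and $t/K$ is bounded, Lemma \ref{Lmany} yields $\P(H>t)\leqslant\E(1-\e^{-1/\Sigma})+o(1)$. A weighted harmonic mean is concave, so that $1-\e^{-1/\Sigma}$ is a concave function of $(S_j)_j$. The bound therefore remains true if each $S_j$ is replaced by $\E S_j$.

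After this replacement, (\ref{fclt}) shows that $\Sigma\geqslant c_L\Lambda_\phi(x-\ell/L)$. Here $c_L\in(0,1]$ is a random variable that depends neither on $x$ nor on the network, and $c_L\to c$ almost surely. Since $\e^{-z}-\e^{-z/c_L}\leqslant1-c_L$ for $z\geqslant0$, we arrive at
\[\P(H>Lx)\leqslant F_\phi(x-\ell/L)+1-c+o(1),\]
uniformly in $x$ and in the network. For $x>b$ we use $\P(H>Lx)\leqslant2/x^2$. Integration gives
\[T/L\leqslant C(\kappa)+b(1-c)+2/b+o(1).\]
The claim follows by letting $c\uparrow1$ and then $b\to\infty$.
\end{proof}

\section{Doubling schedules}\label{Sdou}
In this section we show that the above bounds are attained. We describe a family of idealized policies, explain how they fit in the framework of \cite{FMP}, and evaluate their performance.

\subsection{Construction}
A {\it doubling schedule} consists of an integer $n\geqslant1$ and ages $0=t_0<t_1<\dots<t_J$. A file starts with $n$ copies. All its copies are doubled at the ages $t_1,\ldots,t_{J-1}$, and deleted at age $t_J$. At each epoch of a Poisson process $\Pi$ of rate $K$, every copy is lost independently with probability $1/K$. If $K=\infty$, copies are lost independently at rate $1$. The quantities $H$, $T$ and $S$ are defined as before.

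\begin{lemma}\label{Lreal}
For every doubling schedule there is a sequence of storage networks with $K$ locations, $I=1$, $\omega<0$ and a single policy matrix, for which $S$, $T$ and the law of $H$ converge to those of the schedule.
\end{lemma}

\begin{proof}
For large $\alpha$ put $d_j:=\lceil\alpha t_j\rceil$. For $d=0,\ldots,d_J$, place a queue $(d,k)$ at each location $k$. Files arrive at $(0,1)$, and every copy moves from $(d,k)$ to each $(d,k')$ at rate $\alpha$. The policy matrix is also applied at rate $\alpha$. It replaces each copy in $(d,k)$ by $a_d$ copies in $(d+1,k)$, where
\[a_0=n,\qquad a_{d_1}=\dots=a_{d_{J-1}}=2,\qquad a_{d_J}=0,\]
and $a_d=1$ otherwise. If $K=\infty$, we omit the index $k$ and the moves. A client never has more than $n2^J$ descendants, and has none after $d_J+1$ applications of the matrix. Hence $\omega<0$.

Let $\alpha\to\infty$. The age $\tau_j$ of the file at the $(d_j+1)$-st application converges to $t_j$ in $L^2$, which suffices if $K=\infty$. For finite $K$, condition on the epochs of the failures and of the applications. Suppose that $|\tau_j-t_j|<\eta$ for all $j$, and that the failures before age $t_J+1$ are at distance at least $2\eta$ from each other and from all $t_j$. The probability of this tends to $1$ as $\alpha\to\infty$ and then $\eta\downarrow0$. In the $\eta$ time units preceding a failure no copies are then created or lost, and the copies change location independently. Given the earlier history, their locations at the failure are thus within total variation distance $n2^J\e^{-K\alpha\eta}$ of being independent and uniform. It follows that $H$ and $\int Z$ converge in distribution. Both are at most $n2^J\tau_J$, so that their means converge as well.
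\end{proof}

\subsection{Survival probabilities}
Fix a schedule and an index $l\leqslant J$. Given $\Pi$, the copies evolve independently. With $G$ as in (\ref{defG}), put $Q_j:=2^j\e^{-t_j}G(t_j)$, so that a copy survives from $t_{j-1}$ to $t_j$ with conditional probability $Q_j/(2Q_{j-1})$. For $j<l$, let $P_j$ be the conditional probability that a copy present just after $t_j$ has a descendant just before $t_l$, and let $P_l:=1$. Then
\[P_{j-1}=\frac{Q_j}{2Q_{j-1}}P_j(2-P_j).\]
Taking reciprocals and iterating, as is usual for branching processes in a varying environment \cite{Agresti,Kersting}, we find
\begin{equation}\label{recip}
\frac1{Q_jP_j}=\frac1{Q_l}+\sum_{i=j+1}^l\frac1{Q_i(2-P_i)},\qquad\P(H\geqslant t_l\,|\,\Pi)=1-(1-P_0)^n.
\end{equation}

\begin{lemma}\label{Lsch1}
Let $L\to\infty$ and $L/K\to\kappa<\infty$, and let $\phi$ be positive and continuously differentiable on $[0,b]$. There are doubling schedules for which $S/L^2\to\int_0^b\phi$, and $\P(H>Lx)\to F_\phi(x)$ for all $x\in(0,b)$.
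\end{lemma}

\begin{proof}
With $y_j:=(j\log2)/L$, choose
\[
n:=\lceil L\phi(0)\log4\rceil,\qquad t_j:=j\log2-\log\frac{\phi(y_j)}{\phi(0)},\qquad J:=\Big\lfloor\frac{bL}{\log2}\Big\rfloor.
\]
Then $t_{j+1}-t_j=\log2+O(1/L)$ and $2^j\e^{-t_j}=\phi(y_j)/\phi(0)$. Hence
\[
S=n\sum_{j<J}2^j\big(\e^{-t_j}-\e^{-t_{j+1}}\big)\sim L\log2\sum_{j<J}\phi(y_j)\sim L^2\int_0^b\phi(y)\dd y.
\]
Let $l$ be such that $t_l/L\to x$. By (\ref{fclt}), the $Q_j$ almost surely stay between two positive random constants. By (\ref{recip}), this implies that $P_j=O(1/(l-j))$ for $j<l$. Applying (\ref{recip}) with $j=0$ now gives, almost surely,
\[
\frac1{nP_0}=\sum_{i=1}^l\frac1{2nQ_i}+o(1)=\frac1{(\log4)^2}\cdot\frac{\log2}L\sum_{i=1}^l\frac1{\phi(y_i)G(t_i)}+o(1)\to\Lambda_\phi(x).
\]
Thus $\P(H\geqslant t_l)\to F_\phi(x)$. Apply this to the two consecutive ages $t_l$ that enclose $Lx$.
\end{proof}

\begin{lemma}\label{Lsch2}
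Let $t/K\to\infty$ and fix $\eta>0$. There are doubling schedules for which $\P(H>t)\to1$ and, eventually, $S<K^2\exp((1+3\eta)\delta_Kt)$.
\end{lemma}

\begin{proof}
Put $\theta:=\delta_Kt$, which tends to $\infty$. Choose $t_j:=j\log2$, $J:=\lfloor t/\log2\rfloor+1$ and $n:=\lceil K\e^{(1+2\eta)\theta}\rceil$. The mean number of copies never exceeds $n$, and $J=O(K\theta)$. This gives the bound on $S$.

Here $Q_j=G(t_j)$. By (\ref{varG}) and Kolmogorov's inequality, $\min_{j\leqslant J}Q_j\geqslant\e^{-(1+\eta)\theta}$ with probability $1-O(1/\theta)$. On this event, (\ref{recip}) with $l=J$ shows that
\[\frac1{nP_0}\leqslant\frac{J+1}n\,\e^{(1+\eta)\theta}=O(\theta\e^{-\eta\theta}).\]
Therefore $\P(H\geqslant t_J)\to1$, and $t_J>t$.
\end{proof}

\subsection{Proofs of the main results}
We first solve the variational problem for $\kappa=0$. Let $w\geqslant0$ be integrable, and put $u(x):=\int_0^x{\rm d}y/w(y)$ and $f(u):=1-\e^{-1/u}$. Integration by parts and Frullani's formula give
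\[\int_0^\infty f(u)^2\dd u=\int_0^\infty\frac{(1-\e^{-z})^2}{z^2}\dd z=\log4.\]
Where $u=\infty$ we have $f(u)=0$. On the remaining interval the Cauchy--Schwarz inequality yields
\begin{equation}\label{hardy}
\Big(\int_0^\infty f(u(x))\dd x\Big)^2\leqslant\int w(x)\dd x\int f(u(x))^2u'(x)\dd x\leqslant\log4\int_0^\infty w(x)\dd x.
\end{equation}
Equality holds if, for some $a>0$, we define $u(x)$ by $x=a\int_0^{u(x)}f$ and take $w=af(u)$; in that case $\int w=a^2\log4$. Setting $w=(\log4)^2\phi$ and $a=\sqrt{\log4}$, we conclude that $C(0)=(\log4)^{3/2}$.

\begin{proof}[Proof of Theorem \ref{Tmain}]
Combine Lemma \ref{Lres} and (\ref{EW}), both at $s=0$, with (\ref{hardy}) for $w=2m$. This gives $T\leqslant\sqrt{(4\log2)S}$ for every plan, and hence for every network.

(i) The upper bound is Prop.\ \ref{Pupper}. By Lemmas \ref{Lreal} and \ref{Lsch1} with $L=\sqrt\sigma$,
\begin{equation}\label{lower}
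\liminf\frac{T^\star(\sigma,K)}{\sqrt\sigma}\geqslant\int_0^bF_\phi(x)\dd x
\end{equation}
for every positive and continuously differentiable $\phi$ on $[0,b]$ with $\int_0^b\phi<1$. Given any $\phi\geqslant0$ with $\int\phi\leqslant1$ and $\eta\in(0,\frac12)$, put $\phi_\eta:=(1-2\eta)\phi+\eta/b$. Then $\int_0^b\phi_\eta<1$ and $F_{\phi_\eta}\geqslant(1-2\eta)F_\phi$. Approximate $\phi_\eta$ in $L^1[0,b]$ by smooth functions that are at least $\eta/b$. Their reciprocals converge in $L^1$ too, so that (\ref{lower}) extends to $\phi_\eta$. Letting $\eta\downarrow0$ and $b\to\infty$, we see that the limit inferior is at least $C(\kappa)$. In particular $C(\kappa)\leqslant\sqrt{4\log2}$, and evidently $C(\kappa)>0$.

(ii) Integrate the minimum of $1$ and the bound of Lemma \ref{Lfew} over $t$. For $S\leqslant\sigma$ and $\sigma\geqslant K^2$ this gives
\[T\leqslant K+\frac{\log(2\sigma/K^2)+1/q}{(1-4q)\delta_K}.\]
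As $K\leqslant1/\delta_K$ and $q$ can be taken arbitrarily small, the upper bound follows. For the lower bound, use Lemmas \ref{Lreal} and \ref{Lsch2} with $(1+3\eta)\delta_Kt=\log(\sigma/K^2)$, and let $\eta\downarrow0$. Here, as in (i), the networks used are those of Lemma \ref{Lreal}, which proves the last assertion of the theorem.

(iii) Any sequence of pairs $(\sigma,K)$ has a subsequence along which (i) applies, (ii) applies, or $\sigma$ is bounded. In the first two cases the ratio stays away from $0$ and $\infty$; recall that $\frac12\leqslant K\delta_K\leqslant1$. In the third case, $1\leqslant T^\star(\sigma,K)\leqslant\sigma$, since $T\leqslant S$ and a network that does nothing has $T=S=1$. Also $2\log\frac32\leqslant K\log(1+\sqrt\sigma/K)\leqslant\sqrt\sigma$. The ratio can therefore not tend to $0$ or $\infty$ along any sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tret}]
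(i) By (\ref{retention}), $S^\star(t,K)\geqslant(t-2)^2\log(1/\varepsilon)/(\log4)^2$. For the converse, use Lemmas \ref{Lreal} and \ref{Lsch1} with $L=t$, $b>1$, and $\phi$ equal to a constant $a>\log(1/\varepsilon)/(\log4)^2$. Then $\P(H\leqslant t)\to\exp(-a(\log4)^2)<\varepsilon$ and $S\sim abt^2$. Let $a$ and $b$ decrease to their bounds.

(ii) If $\P(H>t)\geqslant1-\varepsilon$, then by Lemma \ref{Lfew},
\[\log(2S/K^2)\geqslant(1-4q)(\delta_Kt-1)+q^{-1}\log(1-\varepsilon)\]
for all $q\in(0,\frac14)$. Lemmas \ref{Lreal} and \ref{Lsch2} provide the matching upper bound.
\end{proof}

\begin{remark}
For $\kappa=0$ the optimal profile $\phi$ is proportional to the survival probability $F_\phi$. The optimal schedule therefore doubles slightly less often than once per half-life, in such a way that the mean number of copies of a {\it surviving} file is asymptotically the same after every doubling. \hfill$\Diamond$
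\end{remark}

\section{Reported failures, isolated queues}\label{Sex}
We compare the optimum with two systems from \cite{FMP}. The first has more information than our networks have, and the second has less structure.

\subsection{A storage system with reported failures}
Consider the premium files of \cite[Section 4.2]{FMP}, with unit failure rate and instantaneous repairs. There are two locations, and a file that is present at only one of them is copied to the other at rate $\mu$. A file then makes on average $1+\mu$ visits of mean length $1/(1+\mu)$ to the state with one copy, and $\mu$ visits of mean length $\frac12$ to the state with two. Thus $T=1+\mu/2$ and $S=1+\mu$, so that
\[T=\tfrac12(1+S),\qquad\text{whereas}\qquad T^\star(S,2)\sim\frac{\log S}{\log4-1}\approx2.59\log S\]
as $S\to\infty$. On two locations, doing without failure reports makes the storage requirement exponential rather than linear in the lifetime.

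\subsection{An isolated queue}
The networks of Lemma \ref{Lreal} use their queues to record the age of a file. The isolated queue of \cite[Remark 1]{FMP} has to treat new and old files alike. It falls far short of the square root law, even if losses are independent and the background process is arbitrary.

\begin{proposition}
If $N=1$, $K=\infty$, and the arrival rate does not depend on the background state, then $T\leqslant2\log(1+S)$.
\end{proposition}

\begin{proof}
Condition on a stationary version of the background process and its multiplicative transitions. For a file that arrives at time $s\leqslant0$, let $P(s)$ be the probability that it is present at time $0$, and $y(s)$ its mean number of copies at time $0$. By stationarity, $T=\E\int_{-\infty}^0P$ and $S=\E\int_{-\infty}^0y$. Before the last multiplication by zero, if there is one, $P=y=0$; we consider later times only.

Put $\psi:=2P/(2-P)=2\tanh(-\frac12\log(1-P))$. Between transitions $P'=\nu P$ and $y'=\nu y$, where $\nu\geqslant1$ is the current rate at which a copy disappears. Hence $(y/\psi)'=-\nu y/2$. At a multiplication by $a\geqslant1$ we have $y(s-)=ay(s)$ and, by the concavity of $\tanh$, $\psi(s-)\leqslant a\psi(s)$. As $y(0)/\psi(0)=\frac12$, it follows that
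\[P(s)\leqslant\psi(s)\leqslant\frac{2y(s)}{1+\int_s^0y(r)\dd r}.\]
Integrating over $s$ and applying Jensen's inequality completes the proof.
\end{proof}

\section{Discussion and concluding remarks}\label{Sdis}
We have determined, to first order, the longest mean lifetime that a network with multiplicative transitions can give a file when locations fail silently at a common rate and only storage is charged for. The lifetime grows as the square root of the storage budget until it is comparable to the number of locations, and logarithmically afterwards. The upper bounds rely only on the plan being locally finite and independent of the failures. They therefore also cover deterministic backup calendars and non-exponential holding times.

\vb

{\it Future research.} We have not solved the variational problem for $C(\kappa)$ when $\kappa>0$, and we do not know whether it has a closed-form solution. Furthermore, our optimal networks have many queues and fast transitions. It would be useful to know the tradeoff when the number of queues is fixed, or when moving a copy has a cost. Finally, one could let failures be discovered at occasional audits, which would interpolate between Thm.\ \ref{Tmain} and the reactive systems of \cite{FR,FMP}.

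\end{document}
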